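# REGULAR ZERO SETS OF DIFFERENTIABLE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the subsets of $\mathbb{R}^N$ that are the zero set of an everywhere differentiable map whose derivative, not assumed continuous, is surjective at each zero. They are the closed sets whose moderate and peritangent cones coincide at every point, with constant dimension, and which have a continuous equation of multiplicity one. The map can always be taken Lipschitzian. We then characterize topologically the compact spaces that occur when the ambient dimension is free. A closed connected topological manifold occurs if and only if it is orientable and its fundamental class is stably spherical. Thus Freedman's nonsmoothable $E_8$ manifold occurs, while the complex projective plane does not. For a single equation, we also determine the zero sets of differentiable functions having no critical point at all.

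**Keywords.** Implicit function theorem; Moderate tangent cone; Peritangent cone; Sponge; Topological degree.

**2020 Mathematics Subject Classification.** 26B10, 49J52, 57N35.

## 1. Introduction

Two theorems describe the smooth sets of classical analysis. By the implicit function theorem, the zero set of a $C^1$ map whose derivative is surjective at each zero is a $C^1$ submanifold. By the four-cones theorem of Bigolin and Greco [2], the $C^1$ submanifolds are the locally compact sets whose Clarke tangent cone and paratingent cone agree at each point.

Penot [12] argues for a directional approach, in which these cones are replaced with the moderate tangent cone of [10] and with a new one, the peritangent cone. The advantage of this approach is that it fits differentiability itself rather than circa-differentiability (strict differentiability). Yet Propositions 3.6 and 3.16 of [12], on submanifolds and inverse images, return to $C^1$ or circa-differentiable data. That suggests a basic question, not raised explicitly there: what are the smooth sets of the directional theory? In the language of optimization, what can the feasible set of differentiable equality constraints be, if their gradients are linearly independent at every feasible point?

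We know of three partial answers. The tangent cone is still the kernel of the derivative (Halkin [8]). A differentiable map whose derivative is invertible everywhere is a local homeomorphism (Černavskiĭ [3], Saint Raymond [13]). A level set of a differentiable function of two variables without critical points is locally homeomorphic to an interval or to finitely many segments through a point (Elekes [5]).

Here we answer the question for all positive dimensions and codimensions. Theorem 3.1 characterizes these feasible sets by the coincidence of Penot's two cones together with a condition on Brouwer indices. Theorem 4.3 characterizes up to homeomorphism both the compact feasible sets and the compact sets on which the two cones coincide and have a given dimension. In that theorem the ambient dimension is not prescribed.

The criteria become explicit for manifolds and polyhedra in Section 5. For a closed manifold, being such a feasible set depends only on the homotopy type, and smoothability is neither necessary nor sufficient. In Section 6, for one equation only, we impose regularity at all points of the space. This gives a characterization, in every dimension, of the level sets that Elekes studied in the plane.

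Throughout, $n,k\ge1$ and $N=n+k$. We write $\mathbb{P}:=]0,+\infty[$. The Euclidean norm is $|\cdot|$, $B(x,r)$ is an open ball, $d_E$ is the distance function to $E$, and $P_V$ is the orthogonal projection onto a subspace $V$. The unit sphere of $\mathbb{R}^{n+1}$ is $\mathbb{S}^n$, and "smooth" means $C^\infty$. The sets and spaces to be characterized are assumed nonempty.

## 2. Tangent planes and multiplicities

Let $a\in E\subset\mathbb{R}^N$. Call a sequence $((t_j,u_j))$ *admissible* if $(t_j)\to0_+$, $(u_j)$ converges, and $a+t_ju_j\in E$ for all $j$. As in [10], the limit of $(u_j)$ may be $0$.

A vector $v$ belongs to the *moderate tangent cone* $T^M(E,a)$ if for every admissible sequence there is $(v_j)\to v$ with $a+t_j(u_j+v_j)\in E$. It belongs to the *peritangent cone* $T^{dirP}(E,a)$ if this holds for some admissible sequence. Allowing only $u_j=0$ gives the incident cone $T^I$ and the contingent cone $T^D$ respectively. Hence
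$$T^M(E,a)\subset T^I(E,a)\subset T^D(E,a)\subset T^{dirP}(E,a).$$

**Definition 2.1.** A linear subspace $T$ is the *tangent plane* to $E$ at $a$ if
$$d_E(a+h)=d_T(h)+o(|h|).$$

This means that the $1$-Lipschitzian functions $h\mapsto t^{-1}d_E(a+th)$ converge to $d_T$ as $t\to0_+$. Equivalently, $T^I(E,a)=T^D(E,a)=T$.

**Proposition 2.2.** *One has $T^M(E,a)=T^{dirP}(E,a)$ if and only if $E$ has a tangent plane at $a$. Both cones are then equal to that plane.*

*Proof.* The moderate cone is convex [12, Prop. 3.4]. The peritangent cone is symmetric, as one sees by exchanging $u_j$ and $u_j+v_j$. If they coincide, all four cones are therefore the same linear subspace.

Conversely, let $T$ be the tangent plane. For an admissible sequence, $u:=\lim u_j$ belongs to $T$. Thus $T^{dirP}(E,a)\subset T-T=T$. For $v\in T$ we also have $u+v\in T^I(E,a)$, whence $v\in T^M(E,a)$. □

**Definition 2.3.** An *equation* of $E\subset\mathbb{R}^N$ is a continuous map $g:\mathbb{R}^N\to\mathbb{R}^k$ with $g^{-1}(0)=E$. The set $E$ is a *regular zero set of dimension $n$* if it has an everywhere differentiable equation whose derivative is surjective at each point of $E$.

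Suppose $E$ has an equation $g$ and an $n$-dimensional tangent plane $T$ at $a$. If $V$ is a complement of $T$, then $0$ is an isolated zero of $v\mapsto g(a+v)$ on $V$. The absolute value of its Brouwer index is the *multiplicity* $m(g,a)$.

This number does not depend on $V$. Indeed, $V$ is the graph of a linear map $A:T^\perp\to T$, and $g(a+v+sAv)\ne0$ for $s\in[0,1]$ and small nonzero $v\in T^\perp$. When $k=1$, multiplicity one means that $g$ changes sign along the normal line.

The next fact is essentially in [8].

**Lemma 2.4.** *If an equation $g$ of $E$ has a surjective derivative at $a\in E$, then $T:=\ker g'(a)$ is the tangent plane at $a$, and $m(g,a)=1$.*

*Proof.* Clearly $T^D(E,a)\subset T$. Fix $\varepsilon\in\mathbb{P}$. For small nonzero $h\in T$ and for $v\in T^\perp$ with $|v|=\varepsilon|h|$, we have
$$|g(a+h+v)-g'(a)v|<|g'(a)v|.$$
By degree theory, $g(a+h+\cdot)$ vanishes somewhere in the corresponding ball of $T^\perp$. Hence $T\subset T^I(E,a)$. Finally, the restriction of $g(a+\cdot)$ to $T^\perp$ has an invertible derivative at $0$, so its index is $\pm1$. □

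## 3. Regular zero sets and transversal sponges

In this section $E$ is a closed subset of $\mathbb{R}^N$, $\Omega:=\mathbb{R}^N\setminus E$ and $d:=d_E$.

**Theorem 3.1. (Characterization of regular zero sets)** *The following assertions are equivalent.*

*(a) $E$ is a regular zero set of dimension $n$.*

*(b) At each $a\in E$ the cones $T^M(E,a)$ and $T^{dirP}(E,a)$ coincide and have dimension $n$, and $E$ has an equation of multiplicity one at all its points.*

*(c) $E$ has an equation $f$ that is Lipschitzian, differentiable everywhere, smooth on $\Omega$, and such that $|f'(a)^\intercal y|\ge|y|/2$ for all $a\in E$, $y\in\mathbb{R}^k$.*

By Section 2, only (b)$\Rightarrow$(c) needs a proof. Assume (b), with equation $g$. Let $T_a$ be the tangent plane at $a$ and let $Q_a$ be the orthogonal projection onto $T_a^\perp$, so that
$$d(a+h)=|Q_ah|+o(|h|).\tag{3.1}$$

We use a variant of Treiman's sponges (see [12, Section 2]) that ignores tangent directions. Call $A\subset\Omega$ a *transversal sponge* at $a\in E$ if, for every $\varepsilon\in\mathbb{P}$, it contains all $x\neq a$ close enough to $a$ with $d(x)\ge\varepsilon|x-a|$. The derivative at $a$ of a map bounded by a multiple of $d$ is decided on such a set. A similar use of nontangential limits is made in the extension theorem of [1].

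For $s\in]0,1[$ put
$$A[s]:=\{x\in\Omega: B(x,sd(x))\subset A\}.$$
This set is closed in $\Omega$. It is a transversal sponge at $a$ whenever $A$ is, because $y\in B(x,sd(x))$ implies $|y-a|\le2|x-a|$ and $d(y)\ge(1-s)d(x)$.

Take a regularized distance [14, Chap. VI, §2]: a smooth function $\delta$ on $\Omega$, with bounded derivative, such that $cd\le\delta\le d/8$ for some $c\in\mathbb{P}$. Let $\kappa$ be a smooth even probability density supported in the unit ball. For a locally bounded Borel map $\varphi$ on $\Omega$, set
$$\varphi^\sharp(x):=\delta(x)^{-N}\int\varphi(y)\,\kappa\Big(\frac{y-x}{\delta(x)}\Big)dy.$$
Differentiating the kernel shows that $\varphi^\sharp$ is smooth and that, for a constant $C$,
$$\|(\varphi^\sharp)'(x)\|\le\frac{C}{d(x)}\sup_{B(x,d(x)/8)}|\varphi|.\tag{3.2}$$

**Lemma 3.2.** *There is a smooth map $w:\Omega\to\mathbb{R}^N$ with bounded derivative such that $|w|\le2d$ and $w(a+h)=Q_ah+o(|h|)$ for each $a\in E$.*

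*Proof.* Let $p(y)$ be a Borel choice of a point of $E$ nearest to $y$. Set $\varphi(y):=y-p(y)$ and $w:=\varphi^\sharp$. The two bounds follow from $|\varphi|=d$ and (3.2).

Let $y=a+h$. Since $|p(y)-a|\le2|h|$, (3.1) gives $Q_a(p(y)-a)=o(|h|)$. Thus $Q_a\varphi(y)=Q_ah+o(|h|)$, while $|\varphi(y)|=|Q_ah|+o(|h|)$. By Pythagoras' theorem, $\varphi(y)=Q_ah+o(|h|)$. Averaging preserves this expansion, because $\kappa$ is even and $\delta(a+h)\le|h|/8$. □

The map $w$ has the right first-order behavior, but it has $N$ components instead of $k$. We shall project it differently on different sponges.

**Lemma 3.3.** *There are countably many pairwise disjoint sets $A_i\subset\Omega$ and linear maps $L_i:\mathbb{R}^N\to\mathbb{R}^k$ of norm one such that:*

*(i) $L_iw$ does not vanish on $A_i$, and $L_iw/|L_iw|$ is homotopic to $u:=g/|g|$ as a map $A_i\to\mathbb{S}^{k-1}$;*

*(ii) for each $a\in E$ there is $i$ such that $A_i$ is a transversal sponge at $a$ and $|Q_aL_i^\intercal y|\ge|y|/2$ for all $y$.*

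*Proof.* For a $k$-dimensional subspace $V$ and $r\in\mathbb{P}$, consider the closed set
$$E(V,r):=\{a\in E: d(a+v)\ge|v|/2\ \text{ for all } v\in V,\ |v|\le r\}.$$
By (3.1), these sets cover $E$ when $r$ is rational and $V$ ranges over a countable dense family. Cutting them into pieces, we write $E=\bigcup_iF_i$ with $F_i$ compact and
$$a_i\in F_i\subset E(V_i,r_i)\cap B(a_i,r_i/4).$$
Put $P_i:=P_{V_i}$. For $a\in F_i$ we have
$$|Q_av|\ge|v|/2\quad(v\in V_i),\qquad |P_iz|\ge|z|/2\quad(z\in T_a^\perp).\tag{3.3}$$
The first inequality comes from (3.1). The second follows by transposition, since both spaces have dimension $k$.

The origin is the only zero of $g(a_i+\cdot)$ in the closed ball of radius $r_i$ of $V_i$, and its index is $\pm1$. By Hopf's theorem, the map $\xi\mapsto u(a_i+r_i\xi)$ on the unit sphere of $V_i$ is homotopic to the restriction of a linear isometry $R_i:V_i\to\mathbb{R}^k$. For $k=1$ it is itself such a restriction. Set $L_i:=R_iP_i$.

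Let $G_i$ be the set of $x\in\Omega\cap B(a_i,r_i/4)$ such that $P_iw(x)\ne0$ and
$$[x,x+r_i\xi_i(x)]\subset\Omega,\qquad\text{where }\xi_i:=P_iw/|P_iw|.$$
Move $x\in G_i$ linearly to $x+r_i\xi_i(x)$, and then to $a_i+r_i\xi_i(x)$. The second motion also stays in $\Omega$, since $d(a_i+r_i\xi_i(x))\ge r_i/2$. Hence $u$ is homotopic on $G_i$ to $R_i\xi_i=L_iw/|L_iw|$.

We claim that $G_i$ is a transversal sponge at each $a\in F_i$. Let $x=a+h$, with $h\ne0$ small and $d(x)\ge\varepsilon|h|$. Then $z:=Q_ah$ satisfies $|z|\ge\varepsilon|h|/2$, and $P_iw(x)=P_iz+o(|h|)$. By (3.3), $\xi:=\xi_i(x)$ is defined and
$$\langle z,Q_a\xi\rangle=\langle P_iz,\xi\rangle>0.$$
Consequently $|Q_a(h+t\xi)|\ge|z|$ for $t\ge0$, and (3.1) gives $x+t\xi\in\Omega$ for $0\le t\le3|h|$. For $3|h|\le t\le r_i$ we have $d(x+t\xi)\ge t/2-|h|>0$. The claim follows.

Finally set
$$A_i:=\{x\in G_i:\ d_{F_i}(x)\le\sqrt{d(x)},\ \text{ and } d_{F_j}(x)>\sqrt{d(x)}\text{ for all }j<i\}.$$
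These sets are disjoint and satisfy (i). Given $a\in E$, let $i$ be the first index with $a\in F_i$. The inequalities for $j<i$ hold near $a$, since the sets $F_j$ are closed. If $|x-a|\le\varepsilon$ and $d(x)\ge\varepsilon|x-a|$, then $d_{F_i}(x)\le|x-a|\le\sqrt{d(x)}$. Together with the claim and (3.3), this proves (ii). □

*Proof of Theorem 3.1.* Let $K_i:=A_i[1/4]$. Points $x\in K_i$ and $y\in K_j$ with $j\neq i$ satisfy $|x-y|\ge d(x)/4$. Thus each point of $\Omega$ has a neighborhood meeting at most one $K_i$, and $K:=\bigcup K_i$ is closed in $\Omega$.

Define $v:K\to\mathbb{S}^{k-1}$ by $v:=L_iw/|L_iw|$ on $K_i$. This map is homotopic to $u|_K$. By Borsuk's homotopy extension theorem, it extends to a continuous map $v:\Omega\to\mathbb{S}^{k-1}$.

Choose a smooth map $f_0:\Omega\to\mathbb{R}^k$ with bounded derivative such that
$$\langle f_0,v\rangle>0,\qquad|f_0|\le\min(d,d^2).$$
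For instance, multiply a smooth approximation of $v$ by $\sum c_j\psi_j$, where $(\psi_j)$ is a locally finite smooth partition of unity with compact supports and the $c_j\in\mathbb{P}$ are small enough.

Let $\chi_i$ be obtained by applying $\sharp$ to the characteristic function of $A_i[1/2]$. It vanishes outside $K_i$ and equals $1$ on $(A_i[1/2])[1/8]$. Set
$$f:=f_0+\sum_i\chi_iL_iw\quad\text{on }\Omega,\qquad f:=0\quad\text{on }E.$$
On $\Omega$ the map $f$ is smooth and $\langle f,v\rangle>0$, so $f^{-1}(0)=E$. Its derivative is bounded on $\Omega$ by (3.2) and Lemma 3.2. Also $|f|\le3d$, which gives $|f(x)-f(y)|\le3|x-y|$ whenever $[x,y]$ meets $E$. Hence $f$ is Lipschitzian.

Let $a\in E$, take $i$ as in Lemma 3.3(ii), and fix $\varepsilon\in\mathbb{P}$. For small $h\neq0$ with $d(a+h)\ge\varepsilon|h|$ we have $\chi_i(a+h)=1$, so $f(a+h)=L_iQ_ah+o(|h|)$. For the other small $h$,
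$$|f(a+h)|+|L_iQ_ah|\le4\varepsilon|h|+o(|h|).$$
Therefore $f'(a)=L_iQ_a$, and (c) holds. □

**Example.** In $\mathbb{R}^2$, the union of the horizontal axis and the circles with centers $(2^{-j},4^{-j})$ and radii $8^{-j}$, $j\ge1$, is a regular zero set. It is not locally connected.

The union of two externally tangent circles has a tangent line everywhere, but is not a regular zero set. An equation changing sign across both circles has the same sign in the two discs, hence multiplicity zero at the contact point.

## 4. Topological types

In this section $X$ is a compact metrizable space.

**Definition 4.1.** A *spherical atlas of dimension $n$* on $X$ is a countable family $(F_i,\pi_i)$ with the following properties. The $F_i$ are nonempty closed sets covering $X$, each $\pi_i:X\to\mathbb{S}^n$ is a continuous surjection, and
$$\pi_i^{-1}(\pi_i(x))=\{x\}\qquad\text{for all }x\in F_i.\tag{4.1}$$

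Suppose $X\subset\mathbb{R}^N$ has an equation $g$, and let $\pi:X\to\mathbb{S}^n$ be continuous. Extend $\pi$ to a map $\tilde\pi:O\to\mathbb{S}^n$ on an open neighborhood $O$ of $X$. Under
$$(g,\tilde\pi):O\to\mathbb{R}^k\times\mathbb{S}^n,$$
the connected set $\{0\}\times\mathbb{S}^n$ has the compact preimage $X$. So the degree over $(0,s)$ is defined and does not depend on $s$ [4, VIII.4]. We denote its absolute value by $\deg(g,\pi)$.

This number does not depend on the extension, since two extensions are homotopic near $X$. It is unchanged by homeomorphisms of $\mathbb{R}^N$ and by replacing $g$ with $g\times I_{\mathbb{R}^p}$. If it is nonzero, then $\pi$ is onto.

**Lemma 4.2.** *Let $E\subset\mathbb{R}^N$ be compact, with an equation $g$ and an $n$-dimensional tangent plane $T$ at $a$. Let $\pi:E\to\mathbb{S}^n$ be continuous, with $\pi^{-1}(\pi(a))=\{a\}$. Suppose that, in local coordinates centered at $\pi(a)$,*
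$$\pi(x)=\Lambda(x-a)+o(|x-a|)\qquad(x\in E),$$
*where $\Lambda:\mathbb{R}^N\to\mathbb{R}^n$ is linear and injective on $T$. Then $\deg(g,\pi)=m(g,a)$.*

*Proof.* In these coordinates, $\deg(g,\pi)$ is the absolute value of the index of $(g,\tilde\pi)$ at $a$. On $E$ near $a$ we have $|\Lambda(x-a)|\ge c|x-a|$ for some $c\in\mathbb{P}$. Hence the linear homotopy from $(g,\tilde\pi)$ to $(g,\Lambda(\cdot-a))$ has no other zero near $a$.

Write $x=a+h+v$ with $h\in T$ and $v\in\ker\Lambda$. The homotopy $(g(a+sh+v),\Lambda h)$, $s\in[0,1]$, has no other zero near $a$ either. For $s=0$ its index is $\pm m(g,a)$. □

**Theorem 4.3. (Topological characterization)** *Let $X$ be a compact metrizable space.*

*(a) $X$ is homeomorphic to a subset of some Euclidean space whose moderate and peritangent cones coincide and have dimension $n$ at each point if and only if $X$ has a spherical atlas of dimension $n$. The subset can then be taken in $\mathbb{R}^{2n+1}$.*

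*(b) $X$ is homeomorphic to a regular zero set of dimension $n$ in some Euclidean space if and only if it has a spherical atlas $(F_i,\pi_i)$ of dimension $n$ and a topological embedding in some $\mathbb{R}^{n+k}$, with an equation $g$, such that $\deg(g,\pi_i)=1$ for all $i$.*

Both criteria involve only continuous maps. We begin with their necessity.

**Proposition 4.4.** *A compact set $E\subset\mathbb{R}^N$ with an $n$-dimensional tangent plane at each point has a spherical atlas of dimension $n$. If $g$ is an equation of $E$ of multiplicity one everywhere, the atlas can be chosen with $\deg(g,\pi_i)=1$ for all $i$.*

*Proof.* Given an $n$-dimensional subspace $H$ and $r\in\mathbb{P}$, consider the points $a\in E$ such that
$$|P_H(x-a)|\ge|x-a|/2\qquad\text{for }x\in E\cap B(a,r),\tag{4.2}$$
$$d_E(a+h)\le|h|/8\qquad\text{for }h\in H\cap B(0,r).\tag{4.3}$$
They form a closed set, and countably many such sets cover $E$. It suffices to construct $\pi$ for a compact piece $F$ of one of them, with $b\in F\subset B(b,r/8)$.

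Put $U:=E\cap B(b,r/2)$, $q(x):=P_H(x-b)$ for $x\in\mathrm{cl}\,U$, and $D:=H\cap B(0,r/4)$. Let $c:H\to\mathbb{S}^n$ be a continuous map sending $H\setminus D$ to a point $s_0$ and $D$ diffeomorphically onto $\mathbb{S}^n\setminus\{s_0\}$. Set $\pi:=c\circ q$ on $U$ and $\pi:=s_0$ on $E\setminus U$.

By (4.2), $q$ maps the frontier of $U$ in $E$ outside $D$, so $\pi$ is continuous. The same inequality gives (4.1) on $F$ and shows that $P_H$ is injective on the tangent plane at $b$. If $g$ has multiplicity one, Lemma 4.2 yields $\deg(g,\pi)=1$. Then $\pi$ is onto, and the second assertion is proved.

Without such an equation, we modify $q$ to make $\pi$ onto. Put $Z:=q(F)$, so that $q^{-1}(Z)=F$. For $z\in\mathrm{cl}\,D\setminus Z$, take $a\in F$ with $|z-q(a)|=d_Z(z)\le r/4$. Applying (4.3) to $h=z-q(a)$ gives $x\in U$ with $|q(x)-z|\le d_Z(z)/8$.

Cover $\mathrm{cl}\,D\setminus Z$ by balls $B_j:=H\cap B(z_j,d_Z(z_j)/2)$ centered in that set, either finite in number or with radii tending to $0$. Since $n\geq1$, the set $E$ has no isolated point. So we can choose distinct points $x_j\in U\cap q^{-1}(B_j)$. They lie outside $F$ and accumulate only on $F$. Hence they have disjoint open neighborhoods $W_j\subset U\cap q^{-1}(B_j)$.

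Each $W_j$ contains a Cantor set, which can be mapped continuously onto $\mathrm{cl}\,B_j$. By Tietze's theorem we can thus redefine $q$ on a compact part of $W_j$ so that $q(W_j)=\mathrm{cl}\,B_j$. The new map is continuous, because the sizes of the changes tend to $0$. It is unchanged on $F$ and on the frontier of $U$, it still satisfies $q^{-1}(Z)=F$, and its image contains $\mathrm{cl}\,D$. The corresponding $\pi$ is as required. □

**Proposition 4.5.** *Let $(F_i,\pi_i)_{i\ge1}$ be a spherical atlas of dimension $n$ on $X$, and put $S_i:=F_i\setminus\bigcup_{j<i}F_j$. There are an embedding $e:X\to\mathbb{R}^{2n+1}$ and smooth immersions $\gamma_i$, defined on open neighborhoods of $\pi_i(S_i)$ in $\mathbb{S}^n$, such that for $x\in S_i$*
$$e(y)=\gamma_i(\pi_i(y))+O(|\pi_i(y)-\pi_i(x)|^2)\qquad\text{as }y\to x.\tag{4.4}$$

*Proof.* By (4.1), the continuous function $\lambda_i:=d_{\pi_i(F_i)}\circ\pi_i$ vanishes exactly on $F_i$. Therefore
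$$\varepsilon_i:=2^{-i}\min(1,\lambda_1^2,\dots,\lambda_{i-1}^2)$$
is positive exactly on $W_i:=X\setminus\bigcup_{j<i}F_j$. Starting from $e_0:=0$, we construct continuous maps $e_i$ and injective immersions $\gamma_i$ with pairwise disjoint images, such that
$$|e_i-e_{i-1}|\le\varepsilon_i\ \text{ on }X,\qquad e_i=\gamma_i\circ\pi_i\ \text{ near }S_i.$$

The set $O_i:=\mathbb{S}^n\setminus\pi_i(X\setminus W_i)$ is open. By (4.1), $\pi_i$ maps $S_i$ homeomorphically onto the relatively closed subset $\pi_i(F_i)\cap O_i$. Transport $e_{i-1}$ and $\varepsilon_i$ to that subset and extend them continuously to $O_i$, keeping the second function positive.

Injective immersions are residual in $C^\infty(O_i,\mathbb{R}^{2n+1})$ for the Whitney topology. So are the maps avoiding a given countable union of $n$-dimensional submanifolds, and residual sets are dense [7, Chap. II, §§3–5]. We obtain an injective immersion $\gamma_i$ of $O_i$, avoiding the earlier images, with
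$$|\gamma_i\circ\pi_i-e_{i-1}|<\varepsilon_i\quad\text{on }S_i.$$

This inequality persists on an open neighborhood $W\subset\pi_i^{-1}(O_i)\subset W_i$ of $S_i$. Since $S_i$ is closed in $W_i$, there is a continuous $\chi:W_i\to[0,1]$ equal to $1$ near $S_i$ whose support in $W_i$ lies in $W$. Set
$$e_i:=e_{i-1}+\chi\,(\gamma_i\circ\pi_i-e_{i-1})\ \text{ on }W,\qquad e_i:=e_{i-1}\ \text{ elsewhere}.$$
This map is continuous on $X$, because $\varepsilon_i$ vanishes outside $W_i$.

The uniform limit $e$ satisfies $|e-e_i|\le\lambda_i^2$. As $\lambda_i(y)\le|\pi_i(y)-\pi_i(x)|$ for $x\in F_i$, (4.4) follows. Moreover $e=\gamma_i\circ\pi_i$ on $S_i$. So $e$ is injective, hence an embedding. □

*Proof of Theorem 4.3.* Necessity follows from Proposition 2.2, Lemma 2.4 and Proposition 4.4.

Conversely, take $e$ from Proposition 4.5 and let $x\in S_i$. Let $z(y)$ be the expression of $\pi_i(y)$ in smooth coordinates centered at $\pi_i(x)$. By (4.4), for some injective linear map $A$,
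$$e(y)-e(x)=Az(y)+o(|z(y)|).\tag{4.5}$$
Compactness and (4.1) show that $z(y)\to0$ if and only if $y\to x$. Since $\pi_i$ is onto, $z$ takes all small values. Thus $A(\mathbb{R}^n)$ is the tangent plane to $e(X)$ at $e(x)$, and (a) follows.

For (b), let $X=g^{-1}(0)\subset\mathbb{R}^N$ and $p:=2n+1$. We transfer the equation by a device of Klee [9]. Extend $e$ and $e^{-1}$ to continuous maps $\alpha:\mathbb{R}^N\to\mathbb{R}^p$ and $\beta:\mathbb{R}^p\to\mathbb{R}^N$. Let $\Phi$ be the homeomorphism $(x,y)\mapsto(x,y+\alpha(x))$ followed by $(x,y)\mapsto(x-\beta(y),y)$. It sends $(x,0)$ to $(0,e(x))$ for $x\in X$. Hence
$$G:=(g\times I_{\mathbb{R}^p})\circ\Phi^{-1}$$
is an equation of $\{0\}\times e(X)$.

By (4.5), Lemma 4.2 applies to $\pi_i\circ e^{-1}$ at the points coming from $S_i$. The multiplicity of $G$ there is $\deg(g,\pi_i)=1$. Theorem 3.1 concludes the proof. □

A part of the implicit function theorem survives.

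**Corollary 4.6.** *A compact set with an $n$-dimensional tangent plane at each point has a dense open subset that is a topological $n$-manifold.*

*Proof.* Call the set $X$ and take a spherical atlas. By Baire's theorem, the interiors of the $F_i$ have a dense union. If $B\subset F_i$ is open in $X$, then $\pi_i$ maps $B$ homeomorphically onto the open set $\mathbb{S}^n\setminus\pi_i(X\setminus B)$. □

## 5. Manifolds and polyhedra

A class $z\in H_n(X;\mathbb{Z})$ is *stably spherical* if it lies in the image of the stable Hurewicz homomorphism. By the Pontryagin–Thom theorem, this means that $z=\varphi_*[P]$ for a continuous map $\varphi:P\to X$ from a closed, oriented, stably parallelizable smooth $n$-manifold. The next lemma is a form of Spanier–Whitehead duality, which we prove directly.

**Lemma 5.1.** *Let $X$ be a compact polyhedron or a closed topological manifold. For every embedding of $X$ in $\mathbb{R}^{n+k}$ with an equation $g$, there is a stably spherical class $z\in H_n(X;\mathbb{Z})$ such that*
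$$\pi_*z=\pm\deg(g,\pi)[\mathbb{S}^n]\qquad\text{for all continuous }\pi:X\to\mathbb{S}^n.\tag{5.1}$$
*Conversely, every stably spherical class satisfies (5.1) for some embedding and some equation.*

*Proof.* There are a bounded open neighborhood $O$ of $X$ and a retraction $r:\mathrm{cl}\,O\to X$. Approximate $g$ on $\mathrm{cl}\,O$ by a smooth map having $0$ as a regular value. Its zero set $P\subset O$ is a closed manifold with framed normal bundle. The degree of $(g,\pi\circ r)$ is, up to sign, that of $\pi\circ r|_P$. So $z:=r_*[P]$ works.

Conversely, let $z=\varphi_*[P]$ and $X\subset\mathbb{R}^p$. Put $W:=P\times[0,1]$. Extend $\varphi$ from $P\times\{0\}$ to a continuous map $W\to\mathbb{R}^p$ that is smooth in the interior and sends $P\times\{1\}$ to one point of $X$. Let $\iota:W\to\mathbb{R}^q$ be a smooth embedding, let $t(y,s):=s(1-s)$, and put
$$\Psi:=(\varphi,t,t\iota):W\to\mathbb{R}^N,\qquad N:=p+1+q.$$

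The map $\Psi$ embeds the interior of $W$ as a submanifold $\Sigma$ that is closed in $\mathbb{R}^N\setminus X$. For large $q$ its normal bundle, of rank $k-1$, is trivial. Choose a framing compatible with the orientation. Pontryagin's construction gives a continuous map $u:\mathbb{R}^N\setminus X\to\mathbb{S}^{k-1}$, smooth near $\Sigma$, with a regular value $s_1$ whose preimage is $\Sigma$.

Regard $t$ as a coordinate of $\mathbb{R}^N$. Let $\chi:\mathbb{R}^N\setminus X\to[0,1]$ be continuous, equal to $1$ near $\Sigma$ and to $0$ where $t\le0$. Then
$$g:=(\chi t+(1-\chi)d_X)\,u,$$
extended by $0$, is an equation of $X$.

For small $\varepsilon\in\mathbb{P}$, the point $\varepsilon s_1$ is a regular value of $g$ with preimage $\Psi(t^{-1}(\varepsilon))$. This preimage consists of two copies of $P$. On one of them $\tilde\pi$ is homotopic to $\pi\circ\varphi$, and on the other to a constant. Computing the degree of $(g,\tilde\pi)$ over $\{\varepsilon s_1\}\times\mathbb{S}^n$ gives (5.1). □

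**Theorem 5.2. (Manifolds)** *Let $X$ be a closed connected topological $n$-manifold. Then $X$ embeds in $\mathbb{R}^{2n+1}$ with an $n$-dimensional tangent plane at each point. It is homeomorphic to a regular zero set in some Euclidean space if and only if it is orientable and its fundamental class is stably spherical.*

*Proof.* Collapsing the complement of an open coordinate ball gives a surjection $X\to\mathbb{S}^n$ satisfying (4.1) on that ball. Finitely many such maps, with smaller closed balls $F_i$, form a spherical atlas. This gives the first assertion. If $X$ is oriented, these maps have degree $\pm1$, so sufficiency follows from Lemma 5.1 and Theorem 4.3(b).

Conversely, a regular zero set homeomorphic to $X$ has dimension $n$ by Corollary 4.6. Theorem 4.3(b) and Lemma 5.1 give a stably spherical class $z$ and a map $\pi$ with $\pi_*z=\pm[\mathbb{S}^n]$. Hence $H_n(X;\mathbb{Z})$ is nonzero and $z$ generates it. □

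**Example.** A closed simply connected $4$-manifold has the homotopy type of a wedge of $2$-spheres with one $4$-cell attached. Its fundamental class is stably spherical exactly when the attaching map is stably trivial. The stable class of that map is given by the diagonal entries of the intersection form modulo $2$. Thus *a closed simply connected topological $4$-manifold is homeomorphic to a regular zero set if and only if its intersection form is even.*

The complex projective plane is therefore excluded. Freedman's $E_8$ manifold [6] has no smooth structure, yet it is homeomorphic to the zero set of a Lipschitzian differentiable map with a uniformly surjective derivative on that set. The K3 surface also occurs. No $C^1$ regular equation can define it, because its signature is nonzero.

**Theorem 5.3. (Polyhedra)** *Let $X$ be the polyhedron of a finite simplicial complex.*

*(a) $X$ embeds in some Euclidean space with an $n$-dimensional tangent plane at each point if and only if all maximal simplices have dimension $n$ and each $(n-1)$-simplex is a face of at least two of them.*

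*(b) $X$ is homeomorphic to a regular zero set of dimension $n$ if and only if all maximal simplices have dimension $n$ and can be oriented so that their sum is a cycle with stably spherical class.*

*Proof.* Suppose $X$ has a spherical atlas. By Baire's theorem, the interior of a maximal simplex $\sigma$ has a nonempty open subset $B$ lying in some $F_i$. As in Corollary 4.6, $\pi_i$ maps $B$ homeomorphically onto an open set whose full preimage is $B$. Hence $\dim\sigma=n$. Moreover, for an $n$-cycle $z$, the degree of $(\pi_i)_*z$ is, up to sign, the coefficient of $\sigma$ in $z$. With Lemma 5.1, this proves necessity in (b).

Suppose an $(n-1)$-simplex is a face of only one $n$-simplex. By Baire's theorem, its interior contains a closed $(n-1)$-disc $D$ lying in some $F_i$. Let $Y$ be a small half-ball of $X$ about the center $x$ of $D$. Then $\pi_i(Y)$ is a small neighborhood of $\pi_i(x)$, and
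$$\pi_i(Y)\setminus\pi_i(D)=\pi_i(Y\setminus D)$$
is connected. This contradicts the local Jordan–Brouwer separation theorem for the embedded disc $\pi_i(D)$. Necessity in (a) follows.

Now assume the condition in (a), which is implied by the one in (b). Let $\tau$ be a $j$-simplex, and let $\sigma$ be an $n$-simplex containing it. If $j=n$, let $\pi$ collapse the complement of the interior of $\tau$.

If $j<n$, let $L$ be the link of $\tau$, and let $\sigma'\subset L$ be the face of $\sigma$ opposite to $\tau$. Collapsing the complement of the interior of $\sigma'$ gives a surjection $L\to\mathbb{S}^{n-j-1}$. For $j=n-1$, this uses the fact that $L$ has at least two points. The open star of $\tau$ is the product of $\mathbb{R}^j$ with the open cone on $L$. So coning gives a proper surjection from this star onto $\mathbb{R}^j\times\mathbb{R}^{n-j}$. Extend it by the point at infinity to $\pi:X\to\mathbb{S}^n$.

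In both cases (4.1) holds on the interior of $\tau$, which is a countable union of compact sets. We thus obtain a spherical atlas, and (a) follows from Theorem 4.3.

Each of these maps also satisfies (4.1) on the interior of $\sigma$. It therefore has degree $\pm1$ on a cycle all of whose coefficients are $\pm1$. Lemma 5.1 and Theorem 4.3 now give (b). □

**Example.** Every class in $H_1$ is stably spherical. So a finite graph is homeomorphic to a regular zero set of dimension one exactly when every vertex has positive even degree. It can be embedded with a tangent line everywhere exactly when every degree is at least two.

## 6. Functions without critical points

So far the derivative has been required to be surjective only on the zero set. For $k=1$ we now require this everywhere. The first step shows that differentiability does not detect saddles.

**Lemma 6.1.** *Let $q(x)=\sum\pm x_i^2$ be an indefinite form on $\mathbb{R}^N$. There is a homeomorphism $h$ of the unit ball, fixing $0$, equal to the identity near the boundary and a smooth diffeomorphism off $0$, such that $q\circ h$ is Lipschitzian and has a nonzero derivative at every point.*

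*Proof.* Write $x=(t,y)\in\mathbb{R}\times\mathbb{R}^{N-1}$. Choose a smooth isotopy $(\beta_r)_{r\in[0,1]}$ of $\mathbb{S}^{N-1}$, independent of $r$ near $0$ and equal to the identity near $1$, with $q(\beta_0(\pm1,0))=\pm1$. Let $\alpha$ be smooth with positive derivative on $]0,1]$, equal to $\sqrt r$ near $0$ and to $r$ near $1$. In polar coordinates, put $h_1(r\omega):=\alpha(r)\beta_r(\omega)$. Near $0$, the function $q\circ h_1$ is Lipschitzian and satisfies $q(h_1(t,0))=t$.

Let $\psi$ be smooth and nondecreasing, equal to $r$ near $0$ and to $1$ near $1$. The map $h_2(t,y):=(t,\psi(|x|)y)$ is a Lipschitzian homeomorphism of the ball and a diffeomorphism off $0$. For $h:=h_1\circ h_2$ we get $q(h(x))=t+O(|x|^2)$. Away from $0$, the chain rule applies. □

**Remark.** Apply the lemma at the saddle of $(x_1^2-1)^2+x_2^2$. The result is a coercive, locally Lipschitzian, differentiable function whose only critical points are two strict minimizers. So the mountain pass theorem fails for the moderate subdifferential.

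**Theorem 6.2.** *A closed set $E\subset\mathbb{R}^N$, $N\ge2$, is the zero set of a differentiable function $f:\mathbb{R}^N\to\mathbb{R}$ with nowhere vanishing derivative if and only if the following conditions hold, where $\Omega:=\mathbb{R}^N\setminus E$.*

*(i) At each $a\in E$ the cones $T^M(E,a)$ and $T^{dirP}(E,a)$ are the same hyperplane.*

*(ii) Some locally constant function $u:\Omega\to\{-1,1\}$ changes sign along the normal line at each point of $E$.*

*(iii) Each component of $\Omega$ contains a path tending to infinity.*

*Proof.* Suppose $f$ exists. Section 2 gives (i) and (ii). For (iii), let $D_0$ be a component of $\Omega$ and put $c_0:=0$. Given a component $D_j$ of $\{|f|>c_j\}$, take a closed ball centered at $0$, of radius at least $j$, that meets $D_j$. The maximum $c_{j+1}$ of $|f|$ on the intersection of this ball with $\mathrm{cl}\,D_j$ is attained in $D_j$.

Since $|f|$ has no local maximum in $\Omega$, the set $D_j$ contains a component $D_{j+1}$ of $\{|f|>c_{j+1}\}$. This component misses the ball. Choosing $x_j\in D_j$ and joining $x_j$ to $x_{j+1}$ in $D_j$ gives the required path.

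Conversely, assume (i)–(iii) and put $d:=d_E$. We construct $|f|$ on $\Omega$ in three steps.

*Step 1: a Morse function with one extremum in each component.* Let
$$\sigma(x):=\min\big(d(x),(1+|x|)^{-1}\big).$$
From any $x\in\Omega$ there is a path in $\Omega$ that leaves every compact subset of $\Omega$ and on which $\sigma\le\sigma(x)$. Indeed, if $\sigma(x)=d(x)$, move toward a nearest point of $E$. Otherwise move radially outward for as long as the ray stays in $\Omega$.

Choose a smooth function $\tau$ on $\Omega$ with $\sigma\le\tau\le\sigma+\sigma^2$. The sets $\{\tau\ge t\}$, $t\in\mathbb{P}$, are compact. Fix a component $C$ of $\Omega$ and $p\in C$. By Sard's theorem there are regular values
$$\tau(p)>t_1>t_2>\dots,\qquad (t_m)\to0,\qquad t_m\le t_{m+1}+t_{m+1}^2.$$

Let $K_m$ be the component of $\{\tau\ge t_m\}$ containing $p$, together with those components of its complement in $C$ that are relatively compact in $C$. The $K_m$ are compact connected manifolds with boundary that exhaust $C$. They satisfy $K_m\subset\mathrm{int}\,K_{m+1}$ and $\tau=t_m$ on $\partial K_m$. Each component of $K_{m+1}\setminus\mathrm{int}\,K_m$ meets $\partial K_m$, by connectedness of $K_{m+1}$. It also meets $\partial K_{m+1}$, since $C\setminus K_m$ has no relatively compact component.

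On a compact connected cobordism with both ends nonempty, the critical points of minimal and maximal index can be cancelled [11, Thm 8.1]. Apply this to the preceding components and to $K_1$ minus a ball. We obtain a Morse function $\rho$ on $C$ whose only local extremum is a maximum in $K_1$, with
$$\rho(K_1)\subset[t_1,t_1+t_1^2],\qquad\rho(K_{m+1}\setminus K_m)\subset[t_{m+1},t_m].$$
Do this in every component of $\Omega$.

*Step 2: behavior along $E$.* If $x\in K_m$, the path described in Step 1 meets $\partial K_m$. Hence $t_m\le\sigma(x)+\sigma(x)^2$. Since $\sigma\le1$, it follows that
$$\rho\le d+5d^2\qquad\text{on }\Omega.\tag{6.1}$$

Let $a\in E$ and let $\nu$ be either unit normal at $a$. Choose $r\in\mathbb{P}$ with $\sigma=d$ on $B(a,2r)$ and $d(a+t\nu)\ge t/2$ for $0\le t\le r$. Let $C$ be the component containing $a+r\nu$. Consider $x=a+h$, with $h\neq0$ small and $\langle h,\nu\rangle\ge\varepsilon|h|$.

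Join $x$ to $x+r\nu$ and then to $a+r\nu$ by segments, and continue to the base point $p$ by a fixed path in $C$. On the first segment,
$$d(x+t\nu)=\langle h,\nu\rangle+t+o(|h|)\quad(t\le4|h|),\qquad d(x+t\nu)\ge|h|\quad(4|h|\le t\le r).$$
On the rest of the path, $\sigma$ is bounded below by a positive constant. Thus $\tau\ge\langle h,\nu\rangle-o(|h|)$ along the whole path.

So $x\in C$, and $x\in K_m$ whenever $t_m$ does not exceed this lower bound. The spacing of the $t_m$ and (6.1) give $\rho(x)=\langle h,\nu\rangle+o(|h|)$.

By (ii), we can choose $\nu$ so that $u=1$ on its side and $u=-1$ on the other. Where $|\langle h,\nu\rangle|<\varepsilon|h|$, (6.1) bounds $\rho$ by $\varepsilon|h|+o(|h|)$. Hence $u\rho$, extended by $0$ on $E$, has gradient $\nu$ at $a$.

*Step 3: removal of the critical points.* Enumerate the components as $C_j$. By (iii), $C_j$ contains a smoothly embedded ray, closed in $\mathbb{R}^N$, starting at the maximum point. Take a tubular neighborhood $Y_j\subset C_j$ of this ray that is closed in $\mathbb{R}^N$. Let $h_j$ be a diffeomorphism of $C_j$ onto the complement of the ray in $C_j$, equal to the identity outside $Y_j$.

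Choose $b_j\in\mathbb{P}$ with $b_j\le d$ on $Y_j\cap B(0,j)$. Let $\varphi_j$ be smooth on $\mathbb{R}_+$, with $\varphi_j'>0$, $\varphi_j(t)=t$ near $0$, and $\varphi_j(t)\le\min(t,b_j)$. Put
$$\rho_1:=\varphi_j\circ\rho\circ h_j\quad\text{on }C_j.$$
This is a positive Morse function all of whose critical points are saddles.

Fix $a\in E$. For each $j$ we have $\rho_1=\rho$ on $C_j$ near $a$. For $j>|a|+1$, the function $\rho_1$ satisfies (6.1) on $C_j\cap B(a,1)$. So it satisfies (6.1) near $a$. The lower bounds of Step 2 involve only two components, so $u\rho_1$ still has gradient $\nu$ at $a$.

Finally, apply Lemma 6.1 in disjoint Morse charts about the saddles. Choose these charts locally finite in $\Omega$, and so small that the function changes by at most $d^2$. The resulting positive function $\rho_2$ has a nonzero derivative everywhere on $\Omega$. Then $f:=u\rho_2$, extended by $0$ on $E$, is as required. □

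**Questions.** 1) For $k\ge2$, which regular zero sets have a differentiable equation whose derivative is surjective on all of $\mathbb{R}^N$?

2) What is the least ambient dimension in which a space satisfying the condition of Theorem 4.3(b) is a regular zero set?

3) Which compact spaces are homeomorphic to subsets of $\mathbb{R}^N$ having the moderate cone property of [12, Prop. 3.10] at every point? This is the analogous problem for inequality constraints.
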